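# Classifier-Free Guidance for Gaussian Mixtures: A Short Proof of the Blessing of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier-free guidance (CFG) biases the output of a diffusion sampler. Pavasovic, Verbeek, Biroli and Mézard (2025) found that this bias vanishes as the dimension $d$ grows, for two Gaussians of fixed variance whose means are at distance of order $\sqrt d$. Their argument treats the dynamical regimes of the sampler one by one. We give a proof that consists of one exact change of variables and one Gaussian integral. It applies to the continuous-time stochastic sampler with exact scores, started at a sufficiently high noise level. For each fixed guidance strength, guidance moves the sample by $O(d^{-1/2})$ in expected Euclidean distance. The same computation gives the mean overshoot and variance shrinkage in finite dimension. A concavity argument extends the limit theorem to any fixed number of well-separated Gaussians with a common, well-conditioned covariance. That argument also covers non-linear guidance with non-negative weight, provided the guidance term is locally bounded and vanishes with the score difference, uniformly in time.

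## 1 Introduction

Diffusion models generate data by running a noising process backward. To generate from a given class, one commonly uses classifier-free guidance (Ho and Salimans, 2022), which adds a multiple of the difference between the conditional and unconditional scores to the drift. The resulting sampler is no longer exact. In low dimension, its output has a displaced mean and too small a variance.

Pavasovic et al. (2025) showed that these defects disappear in high dimension for a mixture of two well-separated Gaussians, a phenomenon they call a blessing of dimensionality. Their derivation has three stages:

1. It approximates the dynamics near the *speciation time*, when trajectories commit to a class.
2. It drops the guidance term after an intermediate time and solves the remaining linear equation.
3. It uses the known scaling of committed trajectories to treat the final regime.

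The errors made in passing from one stage to the next are not estimated.

We show that no division into stages is needed. Our contributions are the following.

**(1)** For two Gaussians with exact scores, the log-odds of the target class solve a scalar equation that does not contain $d$, once time is measured by the signal-to-noise ratio. The total push from guidance of strength $\omega$ has expectation at most $4\omega$. Returning to the original coordinates multiplies it by a factor of order $d^{-1/2}$. This proves the limit theorem and the three results into which Pavasovic et al. divide it, with explicit bounds in every dimension.

**(2)** We prove the limit theorem for several well-separated classes with a common covariance, and for non-negative non-linear guidance under the conditions of Section 5. These conditions include power-law guidance with any exponent $\alpha>-1$. The only additional idea is a two-case consequence of the log-concavity of the class posterior.

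## 2 Related work

**The high-dimensional limit.** The theorem is due to Pavasovic et al. (2025), who build on the dynamical regimes of Biroli et al. (2024). Our comparisons refer to the arXiv version of their paper. Its Appendix D contains several ingredients that we use: the integrating factor of the linear drift, the ordering of guided and unguided paths under a common noise, and the evolution equation for the variance. There, the ordering is followed by replacing a random variable with its mean, and the sign of the variance correction is checked by linearizing at early times. Ventura et al. (2026) treat growing numbers of classes by a mean-field analysis, which they describe as heuristic. We know of no earlier proof of the limit theorem with controlled errors.

**Guidance in fixed dimension.** Bradley and Nakkiran (2024) and Chidambaram et al. (2024) analyze the distortion in one-dimensional examples. Wu et al. (2024) use comparison theorems to prove that guidance raises the posterior probability of the target class in Gaussian mixtures, under conditions on the means. The ordering in Result I below is a case of their result. Li and Jiao (2025) prove an averaged statement of this kind for general data.

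**Tools.** Our change of variables is the standard passage from diffusion models to stochastic localization (Eldan, 2013; Montanari, 2023). Metzer et al. (2026) also write the guided sampler in this clock. Our Gaussian integral is the classical Bhattacharyya bound. Combining a common noise with convexity is a standard device for Langevin dynamics.

## 3 Background and overview

### 3.1 General setup

The forward process is $dx=-x\,dt+\sqrt2\,dB$. Let $P_t(x)$ and $P_t(x\mid c)$ be its densities when it starts from the data and from class $c$, respectively. Their scores $S_t(x)$ and $S_t(x,c)$ are assumed to be known exactly.

The sampler starts from $\mathcal N(0,I_d)$ at time $t_f$ and runs in the backward time $\tau=t_f-t$:

$$
dx=\big[x+2S_t(x,c)+2G_t(x)\big]\,d\tau+\sqrt2\,dB. \tag{1}
$$

Standard CFG takes $G_t(x)=\omega\,[S_t(x,c)-S_t(x)]$ with $\omega>0$. The unguided sampler takes $G_t=0$. We label paths by the forward time $t$, so the output is $x(0)$.

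### 3.2 Dynamical regimes and the three results

Speciation takes place at $t_s=\frac12\log d+O(1)$. Regime I extends from the start of sampling through the window $t=t_s+O(1)$. Regime II follows as $t_s-t\to\infty$. Pavasovic et al. obtain their theorem from three statements.

**Result I.** In Regime I, guidance moves the path toward the target class.

**Result II.** As Regime I ends, the guided path rejoins the unguided one.

**Result III.** In Regime II, the guidance term is negligible.

We use the regimes only to interpret our bounds. They play no part in the proofs.

## 4 CFG for two Gaussians in high dimension

### 4.1 Framework and main theorem

Let $P_0=\frac12\mathcal N(m,\sigma^2I_d)+\frac12\mathcal N(-m,\sigma^2I_d)$, and guide toward the class $+$ centered at $m$. Put

$$
\mu=|m|,\qquad t_s=\log\mu,\qquad \Gamma_t=1+(\sigma^2-1)e^{-2t},\qquad \lambda_t=e^{-t}/\Gamma_t .
$$

The *high-dimensional limit* is $d\to\infty$ with $\mu^2/d$, $\sigma$ and $\omega$ fixed.

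At time $t$ the classes are $\mathcal N(\pm e^{-t}m,\Gamma_tI_d)$. The log-odds of the target class are therefore $2h$, where $h=\lambda_t\,m\cdot x$, and (1) reads

$$
dx=\Big[\Big(1-\frac2{\Gamma_t}\Big)x+2\lambda_tm+2\omega\lambda_tm\,(1-\tanh h)\Big]d\tau+\sqrt2\,dB. \tag{2}
$$

Let $x^0$ solve (2) with $\omega=0$, using the same initial point and the same noise. We assume that sampling starts from a high enough noise level:

$$
\mu\lambda_{t_f}\le1. \tag{3}
$$

This holds for every $t_f\ge t_s+\log\max(1,\sigma^{-2})$. Finally, define the clock

$$
u(t)=\mu^2\big(e^{-t}\lambda_t-\varepsilon\big),\qquad \varepsilon=e^{-t_f}\lambda_{t_f},\qquad U=u(0).
$$

It starts from $u(t_f)=0$. By (3), $\mu^2\varepsilon\le\max(1,\sigma^2)$. Hence $u(t)=e^{2(t_s-t)}/\Gamma_t-O(1)$ and $U=\mu^2/\sigma^2-O(1)$.

**Theorem 1.** *Let $d\ge1$, $m\ne0$, $\sigma>0$ and $\omega>0$, and assume (3). There is a strictly increasing process $(D_u)_{0\le u\le U}$ with $D_0=0$ such that*

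$$
x(t)-x^0(t)=\Gamma_t\,e^{t-t_s}\,D_{u(t)}\,\frac m\mu\qquad(0\le t\le t_f). \tag{4}
$$

*Moreover:*

- **I.** *The log-odds of the target class along $x$ exceed those along $x^0$ by $2D_{u(t)}$. For $1\le u\le U$, we have $\mathbb ED_u\ge\omega/(4+8\omega)$.*
- **II.** *$\mathbb E|x(t)-x^0(t)|\le4\omega\,\Gamma_t\,e^{t-t_s}$.*
- **III.** *$\mathbb E|G_t(x(t))|\le2\omega\mu\lambda_t\,e^{-u(t)/2}$.*

*In particular, $\mathbb E|x(0)-x^0(0)|\le4\omega\sigma^2/\mu$. In the high-dimensional limit, the law of $x(0)$ is within $O(d^{-1/2})$ of the target $\mathcal N(m,\sigma^2I_d)$ in the 1-Wasserstein distance.*

Distances are Euclidean distances in $\mathbb R^d$, with no normalization by the dimension.

### 4.2 Proof: the high-dimensional limit

**The change of variables.** Differentiation gives

$$
\frac{d\lambda_t}{d\tau}=-\Big(1-\frac2{\Gamma_t}\Big)\lambda_t,\qquad \frac{du}{d\tau}=2\mu^2\lambda_t^2 .
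$$

Multiplying by $\lambda_t$ thus removes the linear drift from (2):

$$
d(\lambda_tx)=\frac m{\mu^2}\big[1+\omega(1-\tanh h)\big]\,du+\sqrt2\,\lambda_t\,dB. \tag{5}
$$

Take the inner product with $m$. The noise term has quadratic variation $du$, so it is a standard Brownian motion $W$ in the clock $u$. We obtain

$$
h_u=h^0_u+D_u,\qquad h_u^0=h_0+u+W_u,\qquad D_u=\omega\int_0^u(1-\tanh h_v)\,dv. \tag{6}
$$

Here $h^0=\lambda_t\,m\cdot x^0$. The initial value $h_0$ is a centered Gaussian, independent of $W$, with variance $\mu^2\lambda_{t_f}^2\le1$. The process $D$ is strictly increasing. Subtracting from (5) its unguided version gives $\lambda_t(x-x^0)=D_u\,m/\mu^2$, which is (4).

**The Gaussian integral.** We have $1-\tanh h=e^{-h}/\cosh h\le e^{-h}$, and $h_u\ge h_u^0$. Since $h_u^0$ is Gaussian with mean $u$ and variance at most $u+1$,

$$
\mathbb E(1-\tanh h_u)\le\mathbb E\,e^{-h^0_u}\le e^{-u+(u+1)/2}\le2e^{-u/2}. \tag{7}
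$$

**Result I.** The gain in log-odds is $2D_u$ by (6). For the lower bound, (6) gives $h_v\le h_0+W_v+(1+2\omega)v$, and $h_0+W_v\le0$ with probability $\frac12$. For $u\ge1$, therefore,

$$
\mathbb ED_u\ge\frac\omega2\int_0^u\big[1-\tanh((1+2\omega)v)\big]dv\ge\frac{\omega\,(1-\log\cosh1)}{2(1+2\omega)}\ge\frac\omega{4+8\omega}.
$$

**Result II.** Integrating (7) gives $\mathbb ED_u\le4\omega$. Insert this in (4).

**Result III.** Since $|G_t(x)|=\omega\mu\lambda_t(1-\tanh h)$, this is (7).

**The output.** By (5), $\lambda_tx^0(t)$ is Gaussian with mean $um/\mu^2$ and covariance $(u/\mu^2+\lambda_{t_f}^2)I_d$. Using $\lambda_0=\sigma^{-2}$ and $\lambda_{t_f}^2-\varepsilon=(1-\sigma^2)\varepsilon^2$, we get

$$
x^0(0)\sim\mathcal N\Big((1-\sigma^2\varepsilon)\,m,\ \sigma^2\big[1+\sigma^2(1-\sigma^2)\varepsilon^2\big]I_d\Big). \tag{8}
$$

In the high-dimensional limit $\varepsilon=O(1/d)$, so this law is within $O(d^{-1/2})$ of the target. Result II at $t=0$ completes the proof. ∎

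Results I and II together show that, once $u(t)\ge1$, the expected gap between the paths is of order exactly $e^{t-t_s}$. It is thus of order one within the speciation window and vanishes on leaving it. This is the precise sense of the realignment. The bound in Result III also vanishes as $t_s-t\to\infty$, and it is exponentially small in $d$ at fixed $t$.

### 4.3 The finite-dimensional corrections

Let $q=x(0)\cdot m/\mu$ and $q^0=x^0(0)\cdot m/\mu$. By (4), guidance changes no other component of the output. By (8), the law of $q^0$ tends to the target marginal $\mathcal N(\mu,\sigma^2)$ as $t_f\to\infty$.

**Proposition 2.** *Under the assumptions of Theorem 1, the following hold.*

1. *Mean overshoot: $0<\mathbb Eq-\mathbb Eq^0\le4\omega\sigma^2/\mu$. If $U\ge1$, the overshoot is at least $\omega\sigma^2/((4+8\omega)\mu)$.*
2. *Variance shrinkage: $0<\operatorname{Var}q^0-\operatorname{Var}q\le36\,\omega\sigma^4/\mu^2$.*
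3. *The total variation distance between the laws of $x(0)$ and $x^0(0)$ is at most $4\omega/\sqrt{\pi U}+\sqrt2\,\omega e^{-U/8}$.*

Appendix A derives these statements from (6) and (7). In the high-dimensional limit, the overshoot is of order exactly $d^{-1/2}$ and the loss of variance is $O(1/d)$. Part 3 and (8) show that the distance to the target is also $O(d^{-1/2})$ in total variation.

## 5 Generalized guidance and more classes

### 5.1 Non-linear guidance

Now let $P_0=\sum_{j=1}^Kw_j\,\mathcal N(m_j,\Sigma)$, with target class $c$. We assume

$$
\sigma_-^2I\preceq\Sigma\preceq\sigma_+^2I,\qquad |m_j|\le A\sqrt d,\qquad |m_j-m_c|\ge a\sqrt d\quad(j\ne c). \tag{9}
$$

The number $K$, the weights $w_j>0$ and the positive constants $\sigma_\pm,a,A$ do not depend on $d$. In this section $t_s=\frac12\log d$ and $t_f\ge t_s$.

Following Pavasovic et al., we consider guidance terms of the form

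$$
G_t=\phi_t(|g_t|)\,g_t,\qquad g_t(x)=S_t(x,c)-S_t(x),
$$

with $G_t=0$ where $g_t=0$. The weight $\phi$ is measurable and independent of $d$. Put $\Psi(r)=\sup\{s\phi_t(s):t\ge0,\ 0<s\le r\}$ and $\Psi(0)=0$. We assume

$$
\phi\ge0,\qquad \Psi(r)<\infty\ \text{ for all }r,\qquad \lim_{r\to0}\Psi(r)=0. \tag{10}
$$

The last condition is their requirement $s\phi_t(s)\to0$, taken uniformly in time. That requirement alone is insufficient: $\phi\equiv-1$ satisfies it and gives the unconditional sampler.

Let $x$ solve (1) from $\xi\sim\mathcal N(0,I_d)$. Let $x^*$ be the unguided path with the same noise, started from $e^{-t_f}m_c+\Gamma_{t_f}^{1/2}\xi$, where now $\Gamma_t=I+e^{-2t}(\Sigma-I)$. This is the exact conditional backward process, so $x^*(t)$ has law $P_t(\cdot\mid c)$.

**Theorem 3.** *Assume (9), (10) and $t_f\ge t_s$. Let $d\to\infty$, and let $t=t(d)\ge0$ satisfy $t_s-t\to\infty$. Then $|x(t)-x^*(t)|\to0$ in probability. For a constant $\kappa>0$, we also have $|g_t(x(t))|\le\exp(-\frac\kappa2de^{-2t})$ with probability tending to one.*

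*If in addition $\Psi(r)\le\omega r^\beta$ for some $\beta>0$, then*

$$
\mathbb E|x(t)-x^*(t)|\le C(1+\omega)\,e^{t-t_s}\qquad(0\le t\le t_f),
$$

*where $C$ does not depend on $d$, $t$, $t_f$ or $\omega$.*

With several classes, guidance has no fixed direction, and the ordering $h\ge h^0$ is unavailable. The next lemma replaces it. Write

$$
p_t(x)=P_t(c\mid x),\qquad \Lambda_t=e^{-t}\Gamma_t^{-1},\qquad a_j=m_j-m_c,\qquad R_t=\max_j|\Lambda_ta_j|.
$$

**Lemma 4.** *For all $x,y\in\mathbb R^d$,*

$$
(x-y)\cdot G_t(x)\le|x-y|\;\Psi\big(R_t(1-p_t(y))\big).
$$

*Proof.* The function $-\log p_t$ is the logarithm of a sum of exponentials of affine functions, so $\log p_t$ is concave. Its gradient is

$$
g_t(x)=-\sum_{j\ne c}P_t(j\mid x)\,\Lambda_ta_j,
$$

and hence $|g_t(x)|\le R_t(1-p_t(x))$.

If $p_t(x)\ge p_t(y)$, this gives $|G_t(x)|\le\Psi(R_t(1-p_t(y)))$. Otherwise, concavity gives $(x-y)\cdot g_t(x)\le\log p_t(x)-\log p_t(y)<0$, and the claim follows from $\phi\ge0$. ∎

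Apply the lemma with $y=x^*(t)$. Either guidance pulls $x$ toward the exact path, or its size is controlled by the probability of misclassifying that path. Appendix B integrates this bound to prove Theorem 3.

### 5.2 Power-law guidance

For $\phi_t(s)=\omega s^\alpha$ with $\alpha>-1$, we have $\Psi(r)=\omega r^{1+\alpha}$. Under (9), Theorem 3 therefore places the output within $O(d^{-1/2})$ of the target in the 1-Wasserstein distance. The same holds for bounded non-negative weight schedules, including guidance on a limited interval.

## 6 Conclusion

For two Gaussians, the blessing of dimensionality follows from identity (4) and estimate (7). Guidance adds an amount of order one to the log-odds, and this corresponds to a displacement of order $d^{-1/2}$ in the sample. Log-concavity of the posterior carries the conclusion over to the mixtures and guidance rules of Section 5.

**Limitations.** We assume exact scores and the continuous-time stochastic sampler. We do not treat class-dependent covariances or data on manifolds, which Pavasovic et al. mention as possible extensions. Our results do not address the empirical benefits of guidance with learned scores.

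## References

- G. Biroli, T. Bonnaire, V. de Bortoli and M. Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications* 15.
- A. Bradley and P. Nakkiran (2024). Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.
- M. Chidambaram, K. Gatmiry, S. Chen, H. Lee and J. Lu (2024). What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23.
- J. Ho and T. Salimans (2022). Classifier-free diffusion guidance. arXiv:2207.12598.
- G. Li and Y. Jiao (2025). Provable efficiency of guidance in diffusion models for general data distribution. arXiv:2505.01382.
- G. Metzer, A. Elad, D. Cohen-Or and R. Giryes (2026). Perception–alignment tradeoff in CFG based sampling. arXiv:2611.39906.
- A. Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
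- K. Lehman Pavasovic, J. Verbeek, G. Biroli and M. Mézard (2025). Classifier-free guidance: From high-dimensional analysis to generalized guidance forms. arXiv:2502.07849. See also their *Overshoot and shrinkage in classifier-free guidance: From theory to practice*, ICLR 2026.
- E. Ventura, B. Achilli, L. Ambrogioni and C. Lucibello (2026). Emergence of distortions in high-dimensional guided diffusion models. arXiv:2602.00716.
- Y. Wu, M. Chen, Z. Li, M. Wang and Y. Wei (2024). Theoretical insights for diffusion guidance: A case study for Gaussian mixture models. arXiv:2403.01639.

## Appendix A. Finite dimension: proof of Proposition 2

We have $q=\sigma^2h_U/\mu$ and $q^0=\sigma^2h_U^0/\mu$. Since $0<1-\tanh h<2$, estimate (7) gives

$$
\mathbb E(1-\tanh h_u)^2\le4e^{-u/2}. \tag{11}
$$

**Mean.** The difference $q-q^0$ equals $\sigma^2D_U/\mu$. Apply the upper and lower bounds on $\mathbb ED_U$ from Section 4.2.

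**Variance.** By Itô's formula and (6),

$$
\frac d{du}\operatorname{Var}h_u=1-2\omega\operatorname{Cov}(h_u,\tanh h_u),\qquad \frac d{du}\operatorname{Var}h^0_u=1 .
$$

If $h'$ is an independent copy of $h_u$, the covariance equals $\frac12\mathbb E[(h_u-h')(\tanh h_u-\tanh h')]$. This is positive, because $\tanh$ is strictly increasing and $h_u$ is not constant.

It follows that $\operatorname{Var}h_u\le1+u$. By Cauchy–Schwarz and (11), the covariance is then at most $2\sqrt{1+u}\,e^{-u/4}$. Hence

$$
0<\operatorname{Var}h^0_U-\operatorname{Var}h_U\le4\omega\int_0^\infty\sqrt{1+u}\,e^{-u/4}\,du\le16\sqrt5\,\omega<36\,\omega,
$$

where the integral is bounded by Jensen's inequality.

**Total variation.** The components of $x$ and $x^0$ orthogonal to $m$ coincide and are independent of $(h,h^0)$. It therefore suffices to compare $h_U$ with $h_U^0$. Let $\tilde h$ be the process whose guidance is switched off at $u=U/2$.

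Given the path up to $U/2$, the variables $\tilde h_U$ and $h^0_U$ are Gaussian with variance $U/2$, and their means differ by $D_{U/2}$. Their laws are thus at distance at most $\mathbb ED_{U/2}/\sqrt{\pi U}\le4\omega/\sqrt{\pi U}$.

The drifts are bounded, so Girsanov's theorem applies. With (11), it bounds the relative entropy of the law of $h$ with respect to that of $\tilde h$ by

$$
\frac{\omega^2}2\int_{U/2}^U\mathbb E(1-\tanh h_u)^2\,du\le4\omega^2e^{-U/4}.
$$

Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives the second term. ∎

## Appendix B. Generalizations: proof of Theorem 3

The term $G_t$ is measurable and bounded on $[0,t_f]\times\mathbb R^d$. By Girsanov's theorem, (1) has a weak solution, unique in law. We construct $x^*$ from the same $\xi$ and $B$.

Put $\delta=x-x^*$ and $z=e^{t_s-t}=\sqrt d\,e^{-t}$. Below, $C$ and $\kappa$ are positive constants independent of $d$, $t$, $t_f$ and $\omega$. The eigenvalues of $\Gamma_t$ are bounded above and away from zero, so (9) gives

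$$
R_t\le Cz,\qquad v_j(t):=e^{-2t}a_j\cdot\Gamma_t^{-1}a_j\ge4\kappa z^2\quad(j\ne c),\qquad \mathbb E|\delta(t_f)|\le C\sqrt d\,e^{-t_f}\le C .
$$

**Misclassification along the exact path.** The log-likelihood ratio of class $j$ to class $c$ is

$$
\ell_j(t,x)=a_j\cdot\Lambda_t(x-e^{-t}m_c)-\tfrac12v_j(t).
$$

As in (5), we have $d[\Lambda_t(x^*-e^{-t}m_c)]=\sqrt2\,\Lambda_t\,dB$. Along $x^*$, the first term of $\ell_j$ is therefore a centered Gaussian process with independent increments and variance $v_j(t)$. In other words, it has the law of a Brownian motion read at time $v_j(t)$.

The maximal inequality for the martingale $e^{W_v/2-v/8}$ gives $\mathbb P(\sup_v(W_v-v/4)>r)\le e^{-r/2}$. Define

$$
M=\log\frac1{w_c}+\max\Big\{0,\ \max_{j\ne c}\,\sup_t\big[\ell_j(t,x^*(t))+\tfrac14v_j(t)\big]\Big\}.
$$

Then $\mathbb P(M>\log(1/w_c)+r)\le Ke^{-r/2}$ for $r\ge0$, whatever the dimension. For all $t$ simultaneously,

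$$
1-p_t(x^*(t))\le\sum_{j\ne c}\frac{w_j}{w_c}\,e^{\ell_j(t,x^*(t))}\le e^{M-\kappa z^2}. \tag{12}
$$

**The distance between the paths.** The noise cancels in $\delta$, leaving

$$
\frac{d\delta}{d\tau}=(I-2\Gamma_t^{-1})\delta+2G_t(x).
$$

Put $\gamma_t=1+(\sigma_+^2-1)e^{-2t}$, so that $\Gamma_t\preceq\gamma_tI$. By Lemma 4, for almost every $\tau$,

$$
\frac{d|\delta|}{d\tau}\le\Big(1-\frac2{\gamma_t}\Big)|\delta|+2\Psi\big(R_t(1-p_t(x^*))\big).
$$

This includes the times when $\delta=0$, since the absolutely continuous function $|\delta|$ has derivative zero almost everywhere on its zero set.

Multiply by the integrating factor $z/\gamma_t$ and integrate, using $d\tau=dz/z$ and $z\le1$ at time $t_f$. With (12), this gives

$$
|\delta(t)|\le\frac Cz\left[\,|\delta(t_f)|+\int_0^z\Psi\Big(Cy\min\{1,e^{M-\kappa y^2}\}\Big)\,dy\right]. \tag{13}
$$

**Convergence.** On the event $M\le M_0$, the integrand is at most its value with $M=M_0$. By (10), that is a bounded deterministic function of $y$ that tends to zero at infinity. Its average over $[0,z]$ therefore tends to zero as $z\to\infty$. Since $M$ and $|\delta(t_f)|$ are tight uniformly in $d$, it follows that $|\delta(t)|\to0$ in probability.

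Each $\ell_j(t,\cdot)$ is $R_t$-Lipschitz, so the last inequality in (12) also gives

$$
|g_t(x(t))|\le Cz\exp\big(M+Cz|\delta(t)|-\kappa z^2\big).
$$

With probability tending to one, the right side is at most $e^{-\kappa z^2/2}$.

**The rate.** Suppose $\Psi(r)\le\omega r^\beta$, and put $\theta=\min(\beta,\frac14)$. The integrand in (13) is at most $C\omega y^\beta e^{\theta M-\theta\kappa y^2}$, and the tail bound on $M$ gives $\mathbb Ee^{\theta M}\le C$. Taking expectations yields $\mathbb E|\delta(t)|\le C(1+\omega)/z$. ∎

**Remark (Result I for two arbitrary means).** Let $K=2$, let $j$ be the other class, and let $x^0$ be the unguided path with the same start and noise as $x$. Then

$$
\frac d{d\tau}\big[\ell_j(t,x)-\ell_j(t,x^0)\big]=2a_j\cdot\Lambda_tG_t(x)\le0,
$$

because $G_t(x)$ is a non-negative multiple of $-\Lambda_ta_j$. Thus, for any guidance satisfying (10), the posterior probability of the target class is at all times at least as large along $x$ as along $x^0$.
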